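# Extreme bandits with unknown tail regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In extreme bandits, a learner samples $K$ sources for $n$ rounds and is rewarded by the largest value it sees. Carpentier and Valko bounded the extreme regret for second order Pareto sources. Their bound needs a known lower bound on the second order parameter, and a horizon that is large for the instance at hand. We remove both requirements and extend the model to all regularly varying tails of index greater than one. Our algorithm, ExtremeLadder, has one tuning parameter and uses no information about the tails. Its regret bound holds at every horizon, involves no gaps between the sources, and covers all rates of convergence to a power law simultaneously. We prove that this bound is the exact price of not knowing the rate: every policy is matched, up to one constant factor and on all these classes at once, by some tuning of ExtremeLadder. With an added screening stage, the algorithm also improves the rate of Carpentier and Valko on every fixed instance.

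## 1 Introduction

A hydrologist choosing which gauge to read, or an administrator choosing which host to monitor, often cares about the largest value observed and not about the total. When only one source can be observed at a time, this is the *extreme bandit*, or max-$k$, problem [6, 7, 20]. A source is then valued by a part of its distribution that the learner almost never sees. The learner has to extrapolate from moderate values to extreme ones, and how far it can do so depends on how quickly the tail settles to a power law.

Carpentier and Valko [6] measure this speed by the second order parameter $\beta$, and their algorithm ExtremeHunter takes a lower bound $b\le\beta$ as input. Later algorithms dispense with $b$ [3, 4], but their rates concern one fixed instance as $n\to\infty$. The constants hide both the gaps between the sources and the point at which the tails become regular. We ask what can be guaranteed at a given horizon when the sources may be arbitrarily close and their regularity is unknown.

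We answer this question up to a constant factor. Let $A(u)$ bound the departure of the tails from a power law beyond their upper $u$-quantile. For a parameter $\varepsilon\in(0,1]$, put

$$
L=\log\frac{eK}{\varepsilon},\qquad 
\Phi_\varepsilon(A)=\min\Big\{1,\ \varepsilon+\inf_{0<u<1}\Big[L\,A(u)+\frac{KL^2}{\varepsilon nu}\Big]\Big\}. \tag{1}
$$

Without knowing $A$, ExtremeLadder loses at most a fraction $O(\Phi_\varepsilon(A))$ of the oracle's reward (Theorem 2). Conversely, for every policy there is one $\varepsilon$ such that the policy loses a fraction $\Omega(\Phi_\varepsilon(A))$ in the worst case, for every $A$ (Theorem 3). The functions $\Phi_\varepsilon$ therefore form the whole frontier of attainable guarantees, logarithmic factors included. For second order Pareto sources, these guarantees can be combined with a nearly logarithmic exploration cost on fixed instances with a unique heaviest tail (Theorem 4).

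## 2 Learning model for extreme bandits

Let $n\ge K\ge2$. An instance $\nu=(P_1,\dots,P_K)$ consists of distributions on $[0,\infty)$ with finite means, which we identify with their distribution functions. At each round $t\le n$, a possibly randomized policy $\pi$ chooses an arm $I_t$ from its past observations and receives a fresh sample from $P_{I_t}$. The policy knows $n$ and $K$. We write $G_t$ for the largest sample of the first $t$ rounds, with $G_0=0$.

The expected maximum of $n$ independent samples from $P$ is

$$V(P)=\int_0^\infty\big(1-P(x)^n\big)\,dx .$$

Let $V_k=V(P_k)$, and let $*$ be an arm attaining $V^*=\max_kV_k$.

**Definition 1.** The *extreme regret* [6] is $V^*-\mathbb E[G_n]$. The *relative regret* is

$$r(\pi,\nu)=1-\mathbb E[G_n]/V^*\le 1.$$

For a class $\mathcal C$ of instances, $r(\pi,\mathcal C)=\sup_{\nu\in\mathcal C}r(\pi,\nu)$.

## 3 Heavy-tailed distributions

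Fix $0<\gamma_-<\gamma_+<1$ and $\Lambda\ge4$. None of these is given to our algorithm. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\gamma_-$ and $\gamma_+$, and $c$ denotes such a constant. The symbol $\lesssim_\beta$ also allows dependence on $\beta$ and $\Lambda$. We first recall the model of [6].

**Definition 2.** A distribution $P$ is $(\alpha,\beta,C,C')$-*second order Pareto* if, for all $x>0$,

$$|1-P(x)-Cx^{-\alpha}|\le C'x^{-\alpha(1+\beta)}.$$

The class $\mathcal H(\beta)$ consists of the instances whose arms are $(\alpha_k,\beta,C_k,\Lambda)$-second order Pareto, with $1/\alpha_k\in[\gamma_-,\gamma_+]$ and $C_k\in[1/\Lambda,\Lambda]$.

Every instance considered in [6] belongs to $\mathcal H(\min_k\beta_k)$ for suitable $\gamma_\pm$ and $\Lambda$.

Our model is larger. Let $Q(u)=\inf\{x\ge0:1-P(x)\le u\}$ for $0<u<1$, and set $Q(0)=\infty$. The function $Q$ is nonincreasing, and $Q(U)\sim P$ when $U$ is uniform on $(0,1)$.

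**Definition 3.** An *envelope* is a nondecreasing function $A:(0,1)\to[0,\infty]$ with $A(0+)=0$. A distribution is $(\gamma,A)$-*regular* if, whenever $A(u)<\infty$, we have $Q(u)>0$ and

$$\Big|\log\frac{Q(w)}{Q(u)}-\gamma\log\frac uw\Big|\le A(u)\qquad\text{for all }w\in[u/2,u].$$

The class $\mathcal F(A)$ consists of the instances whose arms are $(\gamma_k,A)$-regular with $\gamma_k\in[0,\gamma_+]$.

Exact Pareto distributions are regular with $A=0$. If $1-P$ is regularly varying with index $-\alpha$, then $Q$ is regularly varying at zero, and the uniform convergence theorem [8] shows that $P$ is $(1/\alpha,A)$-regular for some envelope. Thus Definition 3 covers the whole Fréchet domain of attraction. The second order Pareto condition gives a polynomial envelope.

**Lemma 1** (proved in the appendix). *There is $u_0\in(0,1)$, depending only on $\beta$ and $\Lambda$, such that $\mathcal H(\beta)\subset\mathcal F(A)$, where $A(u)=2(u/u_0)^\beta$ for $u\le u_0$ and $A(u)=\infty$ otherwise.*

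**Remark 1.** These classes impose no separation between the arms. Tails may cross, and the best arm at horizon $n$ need not be the one with the smallest $\alpha_k$.

## 4 Related work

The max-$k$ problem was first studied for parametric families [7, 20]. Nishihara et al. [19] showed that, under their notion of regret, no policy matches the best arm on all distributions.

For second order Pareto arms, Theorem 2 of Carpentier and Valko [6] gives relative regret $O(n^{-b/((b+1)\alpha^*)})$ for large $n$, where $\alpha^*=\min_k\alpha_k$. When $\alpha^*$ is attained by a single arm, Achab et al. [1] improved this to $O((\log n)^{2(2b+1)/b}/n+n^{-b})$. Max-Median [4] and QoMax [3] need no bound on $\beta$, but they assume a dominating arm. For polynomial tails with a unique smallest index, the analysis of QoMax-ETC allows any number of exploratory pulls that grows faster than $\log n$. All these rates have instance-dependent constants, and Theorem 3 shows that a rate close to $1/n$ cannot hold uniformly.

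The tail index itself can be estimated without knowing $\beta$, at the cost of an iterated logarithm [5]. In bandit problems, adaptation can cost much more. Locatelli and Carpentier [17] showed this for the Hölder exponent in continuum-armed bandits, and Hadiji [11] found the admissible rates there up to logarithmic factors. We follow their formulation of the question and the two-instance scheme of their lower bounds. Our exponents for $\mathcal H(\beta)$ have the same form as Hadiji's. Genalti and Metelli [10] recently obtained a frontier for unknown moments in heavy-tailed bandits with cumulative rewards. These three papers do not treat the expected maximum.

We borrow several tools:

- Our estimator is a Weissman extrapolation [21] from two empirical quantiles.
- Our index compares thresholds in the manner of Lepski [16]. Its analysis follows that of MOSS [2], as presented in [15, Chapter 9].
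- Bending a Pareto tail beyond a threshold is a standard device for lower bounds [5, 12]. See [9] for minimax theory in neighborhoods of Pareto distributions.
- Neel and Roth [18] used randomization to control the bias of adaptively collected sample means, and Theorem 1 applies that principle to maxima. Its proof shifts an exponential density, as in the analysis of perturbed leaders [14].

## 5 Extreme Ladder

We first give a reduction from the expected maximum to expected numbers of pulls. We then present the algorithm and the main theorems.

The difficulty is that the allocation depends on the very samples whose maximum is the reward. When tails cross, this dependence matters even among arms of equal value. We control it by hiding the largest samples from the allocation rule.

Call a policy *$(m,L)$-shielded* if it works in two phases as follows. The first phase has a fixed length, and its largest sample is the *cap* $\tau$. The policy then draws independent $\lambda_1,\dots,\lambda_K$ with density

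$$f(\lambda)=\frac{me^{m\lambda}}{e^L-1}\,\mathbf 1\{0\le\lambda\le L/m\}. \tag{2}$$

In the second phase, an independent coin turns each sample $X$ of arm $k$ into a *report*

$$Z=\begin{cases}\tau&\text{with the masking probability }1-e^{-\lambda_k},\\ \min(X,\tau)&\text{otherwise.}\end{cases} \tag{3}$$

The arms of the second phase are chosen by a deterministic rule that sees only the past reports. Whatever the reports, the rule pulls each arm at least $m$ times. The reward is still the largest true sample.

**Theorem 1.** *Let the arms be arbitrary distributions on $[0,\infty)$ with finite means. Suppose that an $(m,L)$-shielded policy plays at most $n$ rounds, and let $T_k$ be its number of pulls of arm $k$ in the second phase. Then its largest sample $G$ satisfies*

$$\mathbb E[G]\ \ge\ \sum_{k=1}^K\frac{\mathbb E[T_k]-m}{n}\,V_k-\frac{KV^*}{e^L-1}.$$

It remains to design the allocation rule. For a regular distribution, $V(P)$ is close to $Q(p)(np)^\gamma\,\Gamma(1-\gamma)$ when $p$ is small. Given $T$ reports, let $\widehat Q(p)$ be the $\lceil pT\rceil$-th largest. Define

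$$\widehat\gamma=\log_2\frac{\widehat Q(p)}{\widehat Q(2p)},\qquad 
\widehat v(p,T)=\log\widehat Q(p)+\widehat\gamma\log(np)+\log\Gamma(1-\widehat\gamma), \tag{4}$$

with $\widehat v(p,T)=+\infty$ if $\widehat Q(2p)=0$ or $\widehat\gamma\ge1$. This estimates $\log V(P)$.

A small $p$ gives a noisy estimate, and a large $p$ gives a biased one. We therefore use a ladder of levels. With $L$ as in (1), set

$$m=\lceil\varepsilon n/K\rceil,\qquad g_j=2^{-j},\qquad p_j=\frac{64L^2\,2^j}{m}\qquad(j\ge0).$$

Let $J$ be the largest $j$ with $g_j\ge\varepsilon$ and $p_j\le1/4$. Write $\widehat v_{k,j}(T)$ for $\widehat v(p_j,T)$ computed from the first $T$ reports of arm $k$. The index of arm $k$ is

$$B_k(T)=\max_{0\le j\le J}\ \min_{0\le i\le j}\Big\{\widehat v_{k,i}(T)+(1+j-i)^2\,\frac mT+g_i-2g_j\Big\}. \tag{5}$$

> **Algorithm 1: ExtremeLadder**, denoted $\pi_\varepsilon$
>
> **Input:** $K$, $n$, and $\varepsilon\in(0,1]$. If $p_0>1/4$ or $3Km>n$, pull arm 1 throughout.
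>
> **Initialize:** Pull each arm $m$ times, and let $\tau$ be the largest sample. Draw $\lambda_1,\dots,\lambda_K$ from (2). Turn all later samples into reports by (3).
>
> **Run:** Collect $m$ reports from each arm. In every remaining round, pull the arm with the largest index (5), evaluated at that arm's current number of reports. Break ties by the smallest label.

**Remark 2.** Each $j$ in (5) stands for the hypothesis that levels $0,\dots,j$ have small bias. The minimum is an optimistic estimate under that hypothesis, up to an error of order $g_j$. The maximum is optimistic about the hypothesis itself. The algorithm never estimates $\beta$ or $A$.

To state the main result for second order Pareto arms, define

$$\Psi_\varepsilon(\beta)=\min\Big\{1,\ \varepsilon+L\Big(\frac{KL}{\varepsilon n}\Big)^{\beta/(1+\beta)}\Big\}.$$

**Theorem 2.** *For all $n\ge K\ge2$, all $\varepsilon\in(0,1]$, every envelope $A$ and every $\beta>0$,*

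$$r(\pi_\varepsilon,\mathcal F(A))\lesssim\Phi_\varepsilon(A)\qquad\text{and}\qquad r(\pi_\varepsilon,\mathcal H(\beta))\lesssim_\beta\Psi_\varepsilon(\beta).$$

The first constant does not depend on $A$. The next theorem shows that no policy improves on this family of bounds.

**Theorem 3.** *For all $n\ge K\ge2$ and every policy $\pi$, there is $\varepsilon\in(0,1]$ such that, simultaneously for every envelope $A$ and every $\beta>0$,*

$$r(\pi,\mathcal F(A))\gtrsim\Phi_\varepsilon(A)\qquad\text{and}\qquad r(\pi,\mathcal H(\beta))\gtrsim\min(1,\beta)\,\Psi_\varepsilon(\beta).$$

*In particular, $r(\pi_\varepsilon,\mathcal F(A))\lesssim r(\pi,\mathcal F(A))$ for all $A$.*

Finally, on second order Pareto arms the uniform guarantee is compatible with fast rates on fixed instances. Fix a sequence $t_n\ge8$ with $t_n\to\infty$ and $t_n=O(\log n)$, and let $\omega(t)=e^{-\sqrt{\log t}}\log n$. The *screened* policy $\pi'_\varepsilon$ adds the following stage before the initialization of Algorithm 1.

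> Start with all arms active. For $t=t_n,2t_n,4t_n,\dots$, as long as $t\log n\le m/4$, draw $\lceil t\log n\rceil$ fresh samples from each active arm. Compute (4) from these unmodified samples with $p=t^{-1/3}$. Discard every arm whose estimate is below the largest estimate minus $2\omega(t)$.

Algorithm 1 then runs on the surviving arms for the remaining rounds. The values of $n,m,L,J$ and $p_j$ in (2)–(5) are unchanged.

**Theorem 4.** *(i) For every $\beta>0$, $r(\pi'_\varepsilon,\mathcal H(\beta))\lesssim_\beta\Psi_\varepsilon(\beta)$, where the constant also depends on the sequence $(t_n)$.*

*(ii) Fix $\nu\in\mathcal H(\beta)$, and let $n\to\infty$ with $n^{-1/2}\le\varepsilon\le1/7$. Then*

$$r(\pi'_\varepsilon,\nu)\le n^{-1+o(1)}+O(n^{-\beta}).$$

*If $\alpha^*$ is attained by a single arm, then $r(\pi'_\varepsilon,\nu)\le O(t_n\log n/n)$.*

Since $b/((b+1)\alpha^*)<\min(1,\beta)$ for $b\le\beta$, part (ii) improves the rate of [6] on every instance, without using $b$. It also improves the rate of [1]. For a unique heaviest tail, the exploration cost $t_n\log n$ is already available from [3], where we took the idea of a slowly diverging threshold. Theorem 4 adds that one policy can have this rate and also lie on the uniform frontier.

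## 6 Analysis

This section proves Theorem 2. Theorems 1, 3 and 4 are proved in the appendix.

In *Step 1* we select the last level $j_*$ with small bias and bound the estimation errors up to that level. In *Step 2* we show that the index of the best arm is rarely much too low. In *Step 3* we bound the pulls of the other arms. *Step 4* converts these counts into extreme regret by Theorem 1. We never need the estimates above level $j_*$ to be accurate.

**Step 1: Favorable event and estimation error.** Fix $\nu\in\mathcal F(A)$ and $u\in(0,1)$, and put

$$\varphi=\varepsilon+LA(u)+\frac{KL^2}{\varepsilon nu}.$$

We must show $r(\pi_\varepsilon,\nu)\lesssim\varphi$. Since $r\le1$, we may assume that $\varphi$ is below a small constant. Then $L$ exceeds a large constant, and

$$m\le2\varepsilon n/K,\qquad 3Km\le n,\qquad 4p_0\le u,\qquad \frac1{nu}\le\varphi .$$

In particular, Algorithm 1 does not use its default. For $j\le J$ we have $1\le np_j\le64KL^2/\varepsilon^2$, so $0\le\log(np_j)\le3L$.

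Let $j_*$ be the largest $j\le J$ with $4p_j\le u$, and write $g_*=g_{j_*}$. By maximality, either $g_*<2\varepsilon$ or $8p_0/g_*>u$. In both cases,

$$g_*\lesssim\varphi. \tag{6}$$

Let $\xi$ be the event that $\tau\ge Q_k(p_0/2)$ for every $k$, where $Q_k$ is the quantile function of arm $k$. A sample of arm $k$ is at least $Q_k(p_0/2)$ with probability at least $p_0/2$. Hence

$$\mathbb P(\xi^c)\le Ke^{-mp_0/2}=Ke^{-32L^2}\le\varepsilon. \tag{7}$$

Until Step 4, we condition on $\tau$ and $\lambda_1,\dots,\lambda_K$, with $\xi$ holding. The reports of each arm can then be read from an infinite i.i.d. sequence.

**Lemma 2** (proved in the appendix). *There are $c_0\in(0,1/2]$ and $M$, depending only on $\gamma_+$, with the following property. Let $P$ be $(\gamma,A)$-regular with $\gamma\in[0,\gamma_+]$. Suppose that $1/n\le p\le u/4<1/4$, that $\delta>0$, and that $\delta$, $A(u)$ and $1/(nu)$ are at most $c_0$. Consider i.i.d. reports of $P$ with a cap $\tau\in[Q(p/2),\infty]$ and a masking probability $\eta\le p\delta/2$. For any $S\ge1$, with probability at least $1-4e^{-Sp\delta^2/8}$, all $T\ge S$ satisfy*

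$$|\widehat v(p,T)-\log V(P)|\le\big(6\log(np)+M\big)\delta+M\Big(\big(1+\log(np)\big)A(u)+\frac1{nu}\Big).$$

Write $v_k=\log V_k$. For $j\le j_*$ and $y\ge g_j$, apply the lemma with $p=p_j$ and $\delta=\min\{y/(32L),c_0\}$. Since $L$ is large, $\delta\ge g_j/(32L)$. The masking probability therefore satisfies

$$\eta\le\frac Lm=\frac{p_jg_j}{64L}\le\frac{p_j\delta}2.$$

Also $(18L+M)\delta\le32L\delta\le y$. So there is a deterministic $\rho\lesssim\varphi$ such that, for all $k$, $j\le j_*$, $y\ge g_j$ and $S\ge1$,

$$\mathbb P\big(\exists T\ge S:\ |\widehat v_{k,j}(T)-v_k|>\rho+y\big)\le4\exp\Big(-c\,2^j\frac Sm\min(y,L)^2\Big). \tag{8}$$

**Step 2: Bounds on the index.** The largest underestimation of the best arm is

$$D=\max_{m\le T\le n}\big(v_*-\rho-2g_*-B_*(T)\big)_+ .$$

**Lemma 3** (proved in the appendix). $\mathbb E[\min(D,1)]\lesssim g_*+\varepsilon$.

We also need an upper bound on every index. In (5), choose $i=j$ when $j\le j_*$, and $i=j_*$ when $j>j_*$. With $a_*=(1+J-j_*)^2$, this gives

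$$B_k(T)\le\max_{j\le j_*}\{\widehat v_{k,j}(T)-g_j\}+2g_*+a_*\frac mT. \tag{9}$$

Since $(1+h)^2\le3\cdot2^h$ for integers $h\ge0$, and $\varepsilon\le2^{-J}$, we have

$$a_*\varepsilon\le3g_*. \tag{10}$$

**Step 3: Pulls of the suboptimal arms.** Define the gap $d_k=\min(1,v_*-v_k)$. Consider an arm with

$$d_k>2(D+2\rho+4g_*). \tag{11}$$

If it is pulled when it has $T\ge m$ reports, its index is at least that of arm $*$. Hence $B_k(T)\ge v_*-\rho-2g_*-D$. By (9) and (11),

$$\max_{j\le j_*}\{\widehat v_{k,j}(T)-g_j\}+a_*\frac mT>v_k+\rho+\frac{d_k}2 .$$

It follows that

$$T\le\frac{4a_*m}{d_k}\qquad\text{or}\qquad\widehat v_{k,j}(T)>v_k+\rho+g_j+\frac{d_k}4\ \text{ for some }j\le j_*. \tag{12}$$

For any arm with $d_k>0$, let $N_k$ be the number of $T\in[m,n]$ satisfying (12). Apply (8) with $S=T$ and $y=g_j+d_k/4\le L$, and sum over $T$. We obtain

$$\mathbb E[N_k]\lesssim\frac{a_*m}{d_k}+m\sum_{j\ge0}\frac{g_j}{(g_j+d_k/4)^2}\lesssim\frac{a_*m}{d_k}.$$

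For the last inequality, bound the terms with $g_j\ge d_k$ by $1/g_j$ and the others by $16g_j/d_k^2$. Both sums are geometric.

An arm satisfying (11) has $T_k-m\le N_k$. Every other arm has $d_k\le2(\min(D,1)+2\rho+4g_*)$, and there are at most $n$ pulls in total. Lemma 3, (6), (10) and $Km\le2\varepsilon n$ now give

$$\frac1n\,\mathbb E\sum_kd_k(T_k-m)\lesssim\mathbb E[\min(D,1)]+\rho+g_*+a_*\frac{Km}n\lesssim\varphi. \tag{13}$$

**Step 4: Bound on the expected maximum.** We remove the conditioning. The sum $\sum_kd_k(T_k-m)$ never exceeds $n$, so by (7) its expectation is still $\lesssim n\varphi$.

The policy is $(m,L)$-shielded, and $\sum_k(T_k-m)\ge n-3Km$. Moreover $V_k/V^*\ge1-d_k$ and $e^L-1\ge K/\varepsilon$. Theorem 1 yields

$$r(\pi_\varepsilon,\nu)\le\frac{3Km}n+\frac1n\,\mathbb E\sum_kd_k(T_k-m)+\varepsilon\lesssim\varphi .$$

Taking the infimum over $u$ proves the first bound of Theorem 2.

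For the second bound, use the envelope of Lemma 1 and $u=(KL/(\varepsilon n))^{1/(1+\beta)}$. If $u\le u_0$, both terms in the bracket of (1) are $\lesssim_\beta Lu^\beta$, as required. Otherwise $\Psi_\varepsilon(\beta)\ge u_0^\beta$, and the bound follows from $r\le1$. ∎

**Remark 3.** The same proof applies when the algorithm runs on a subset of the arms containing $*$, for any number of rounds between $n-Km$ and $n$. The term $3Km$ in Step 4 allows for the missing rounds.

## 7 Examples

We evaluate the frontier in three cases. Here $K$ is fixed, $n\to\infty$, and constants may depend on $K$ and on the class.

**Exact Pareto distributions.** For $A=0$, the best order of (1) is $n^{-1/2}\log n$, attained at $\varepsilon=n^{-1/2}\log n$. The same tuning gives relative regret $O(n^{-\beta/(2+2\beta)}\log n)$ on every $\mathcal H(\beta)$. By Theorem 3, a policy that has the optimal order on exact Pareto arms cannot improve this order for any $\beta$.

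**Second order Pareto distributions.** For $\varepsilon=n^{-s}$ with $0<s\le1/2$,

$$\Psi_\varepsilon(\beta)\asymp n^{-s}+(\log n)^{\frac{1+2\beta}{1+\beta}}\,n^{-(1-s)\frac\beta{1+\beta}} .$$

The exponent of decay is $\min\{s,(1-s)\beta/(1+\beta)\}$. Its largest value, $\beta/(1+2\beta)$, is reached only at $s=\beta/(1+2\beta)$. Theorem 3 thus shows that no policy has the best exponent for two different values of $\beta$. The cost of not knowing $\beta$ is polynomial in $n$.

The choice $\varepsilon=n^{-1/3}$ keeps at least two thirds of the best exponent for every $\beta$. No larger fraction can be guaranteed, because the fraction tends to $2s$ as $\beta\to\infty$ and to $1-s$ as $\beta\to0$.

**Tails with logarithmic corrections.** A tail equal to $x^{-\alpha}\log x$ for large $x$ is not second order Pareto for any $\beta$. It has an envelope of order $1/\log(1/u)$ near zero. Taking $\varepsilon=1/\log n$, and $u=n^{-1/2}$ in (1), gives relative regret $O(\log\log n/\log n)$.

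For $A(u)=1/\log(1/u)$, separating $u\le1/n$ from $u>1/n$ shows that $\Phi_\varepsilon(A)\ge\min\{1,\varepsilon+L/\log n\}$. So this rate is optimal on $\mathcal F(A)$. It also follows that a policy with polynomially small worst-case relative regret on $\mathcal F(0)$ has worst-case relative regret bounded away from zero on $\mathcal F(A)$.

## A Proof of Theorem 1

Condition on the first phase. We claim that, for every $x\ge0$,

$$\mathbb P(G\le x)\le\mathbb E\Big[\prod_kP_k(x)^{T_k-m}\Big]+\sum_k\frac{1-P_k(x)^m}{e^L-1}. \tag{14}$$

The left side vanishes if $x<\tau$ or if some $P_k(x)=0$. Assume that neither holds, and put $s_k=-\log P_k(x)$ and $s=(s_1,\dots,s_K)$.

For $\ell\ge-s_k$, let $\mu_{k,\ell}$ be the probability measure that equals $e^{-\ell}P_k$ on $[0,\tau)$ and has its remaining mass at $\tau$. It is well defined because $P_k([0,\tau))\le e^{-s_k}$. Given $\lambda=(\lambda_1,\dots,\lambda_K)$, a report of arm $k$ has law $\mu_{k,\lambda_k}$. Moreover,

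$$\mathbb P(Z\in dz,\ X\le x\mid\lambda)=e^{-s_k}\mu_{k,\lambda_k-s_k}(dz), \tag{15}$$

since the two sides agree on $[0,\tau)$ and have the same total mass. Conditioning on $X\le x$ therefore only shifts the masking parameter.

For a vector $\ell\ge-s$, let $H(\ell)$ be the expectation of $\exp(-\sum_ks_kT_k)$ when the allocation rule receives reports with laws $\mu_{k,\ell_k}$. The rule sees only the reports. Multiplying (15) over the rounds thus gives

$$\mathbb P(G\le x)=\int H(\lambda-s)\prod_kf(\lambda_k)\,d\lambda .$$

We split the domain of integration. Since $T_k\ge m$, we have $H\le e^{-ms_k}$ for each $k$. The region $\{\lambda_k<s_k\}$ therefore contributes at most

$$e^{-ms_k}\,\frac{e^{ms_k}-1}{e^L-1}=\frac{1-P_k(x)^m}{e^L-1}.$$

On the remaining region, substitute $\ell=\lambda-s\ge0$ and use $f(\ell_k+s_k)\le e^{ms_k}f(\ell_k)$. This region contributes at most

$$e^{m\sum_ks_k}\int H(\ell)\prod_kf(\ell_k)\,d\ell=\mathbb E\Big[\prod_kP_k(x)^{T_k-m}\Big],$$

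where the expectation is under the actual policy. This proves (14).

The weights $w_k=(T_k-m)/n$ are nonnegative and sum to at most one. The weighted arithmetic–geometric mean inequality gives

$$\prod_k\big(P_k(x)^n\big)^{w_k}\le1-\sum_kw_k\big(1-P_k(x)^n\big).$$

Combining this with (14) and $m\le n$, we get

$$\mathbb P(G>x)\ge\sum_k\Big(\mathbb E[w_k]-\frac1{e^L-1}\Big)\big(1-P_k(x)^n\big).$$

Integrate over $x$ and average over the first phase. ∎

## B Proof of Lemma 1

Take an arm with parameters $\alpha$ and $C$, and put $\gamma=1/\alpha$. With $z=Cx^{-\alpha}$ and $D_0=\Lambda^{2+\beta}$, Definition 2 gives

$$|1-P(x)-z|\le D_0z^{1+\beta}.$$

Define $u_0$ by $2^{2+\beta}D_0u_0^\beta=1$, and let $u\le u_0$. At $z_-=u(1-D_0u^\beta)$ we have $1-P(x)\le u$. At $z_+=u(1+(u/u_0)^\beta)\le2u$ we have $1-P(x)>u$. Hence $(C/z_+)^\gamma\le Q(u)\le(C/z_-)^\gamma$, and so

$$|\log Q(u)-\gamma\log(C/u)|\le(u/u_0)^\beta .$$

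Apply this at $u$ and at $w\in[u/2,u]$, and subtract. ∎

## C Proof of Lemma 2

Put $a=A(u)$, and require $c_0\le(1-\gamma_+)/24$. Applying Definition 3 along successive halvings gives

$$\Big|\log\frac{Q(w)}{Q(w')}-\gamma\log\frac{w'}w\Big|\le a\Big(1+\log_2\frac{w'}w\Big)\qquad(0<w\le w'\le u). \tag{16}$$

*The expected maximum.* Let $Y$ be $n$ times the minimum of $n$ independent uniform variables, so that $V(P)=\mathbb E[Q(Y/n)]$. The density of $Y$ is at most $e^{-y/2}$. Put $\zeta=1+|\log_2Y|$. On $\{Y\le nu\}$, (16) gives

$$\Big|\frac{Q(Y/n)}{Q(1/n)}-Y^{-\gamma}\Big|\le a\,\zeta e^{a\zeta}\,Y^{-\gamma}.$$

The right side has expectation $\lesssim a$, because $\gamma+a/\log2\le(1+\gamma_+)/2<1$. On $\{Y>nu\}$, both terms on the left lie in $[0,1]$, and this event has probability at most $e^{-nu}\le1/(nu)$.

The beta integral and Gautschi's inequality $n^\gamma\le\Gamma(n+1)/\Gamma(n+1-\gamma)\le(n+1)^\gamma$ give

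$$\frac{\mathbb E[Y^{-\gamma}]}{\Gamma(1-\gamma)}=\frac{\Gamma(n+1)}{n^\gamma\,\Gamma(n+1-\gamma)}\in\Big[1,1+\frac1n\Big].$$

Since $1\le\Gamma(1-\gamma)\le\Gamma(1-\gamma_+)$, we may take logarithms when $c_0$ is small enough. Using (16) once more, between $1/n$ and $p$, we obtain

$$\big|\log V(P)-\log Q(p)-\gamma\log(np)-\log\Gamma(1-\gamma)\big|\lesssim a\big(1+\log(np)\big)+\frac1{nu}. \tag{17}$$

*The empirical quantiles.* Represent the reports as $\min(Q(W_t),\tau)$, where $W_t=0$ with probability $\eta$ and $W_t$ is uniform otherwise. Then $w\le\mathbb P(W_t\le w)\le w+\eta$. For $q\in\{p,2p\}$, let $\widehat W_T(q)$ be the $\lceil qT\rceil$-th smallest of $W_1,\dots,W_T$. Thus $\widehat W_T(q)\le w$ exactly when at least $qT$ of these variables are at most $w$.

We use the maximal form of the Chernoff bound, which is Ville's inequality applied to the exponential martingale. For i.i.d. Bernoulli variables of mean $\mu<q$, the probability that the empirical mean is at least $q$ at some time $T\ge S$ is at most $e^{-S\,\mathrm{kl}(q,\mu)}$. The symmetric statement holds for $\mu>q$. Here $\mathrm{kl}(q,\mu)$ increases as $\mu$ moves away from $q$, and $\mathrm{kl}(q,\mu)\ge(q-\mu)^2/(2\max(q,\mu))$.

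At $w=q(1-\delta)$ the mean of $\mathbf 1\{W_t\le w\}$ is at most $q(1-\delta/2)$. At $w=q(1+\delta)$ it is at least $q(1+\delta)$. Hence, with probability at least $1-4e^{-Sp\delta^2/8}$,

$$|\widehat W_T(q)/q-1|\le\delta\qquad\text{for all }T\ge S\text{ and }q\in\{p,2p\}.$$

*The estimate.* On this event, $\widehat W_T(q)\in[p/2,u]$. The cap then has no effect, and $\widehat Q(q)=Q(\widehat W_T(q))$. Definition 3 gives

$$|\log\widehat Q(q)-\log Q(q)|\le2\delta+a,\qquad|\widehat\gamma-\gamma|\le\frac{4\delta+3a}{\log2}\le6(\delta+a).$$

In particular $\widehat\gamma\in[0,(1+\gamma_+)/2]$, an interval on which $\log\Gamma(1-\cdot)$ is Lipschitz. Inserting these bounds in (4) and using (17) proves the lemma. ∎

## D Proof of Lemma 3

Let $a_i=(1+j_*-i)^2$, and take $j=j_*$ in (5). If $D>x\ge0$, there are $i\le j_*$ and $T\ge m$ with

$$\widehat v_{*,i}(T)<v_*-\rho-\big(x+g_i+a_im/T\big).$$

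Split the range of $T$ into the blocks $[2^\ell m,2^{\ell+1}m)$, $\ell\ge0$. On each block, apply (8) with $S=2^\ell m$ and $y_{i,\ell}=x+2^{-i}+a_i2^{-\ell-1}$. This gives

$$\mathbb P(D>x)\le4\sum_{i\le j_*}\sum_{\ell\ge0}\Big[\exp\big(-c2^{i+\ell}y_{i,\ell}^2\big)+\exp\big(-c2^{i+\ell}L^2\big)\Big].$$

The second terms sum to $\lesssim e^{-cL^2}\lesssim e^{-L}\le\varepsilon$. For the first terms, expand the square:

$$2^{i+\ell}y_{i,\ell}^2\ \ge\ 2^{\ell-i}+\tfrac14a_i^2\,2^{i-\ell}+a_i(1+2^ix)\ \ge\ \tfrac14\,2^{|\ell-i|}+a_i+2^ix .$$

Summing over $\ell$ and integrating over $x\in[0,1]$, we obtain

$$\mathbb E[\min(D,1)]\lesssim\varepsilon+\sum_{i\le j_*}2^{-i}e^{-ca_i}\le\varepsilon+g_*\sum_{h\ge0}2^he^{-c(1+h)^2}\lesssim\varepsilon+g_* .\qquad∎$$

## E Proof of Theorem 3

*The distributions.* Let $\gamma=\gamma_-$ and $w=w(x)=x^{-1/\gamma}/2$. For $\delta,\theta\in(0,1/2]$ and $p\in(0,1]$, define

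$$1-P^\circ=\min(1,w),\qquad1-P^\delta=\min(1,e^\delta w),\qquad1-P'=\min\big(1,\ w\max(1,p/w)^\theta\big).$$

Define $x_0<x_1$ by $w(x_0)=1/(20n)$ and $w(x_1)=1/(40n)$. Then $x_1-x_0\asymp x_0$.

Every arm used below has a survival function between $w$ and $2w$ on $[x_0,x_1]$. Beyond $x_0$, this function is an exact power with decay exponent at least $1/\gamma_+$. For $P'$ these facts will follow from our choice of parameters. Since

$$x_0\big(1-P(x_0)^n\big)\le V(P)\le x_0+n\int_{x_0}^\infty(1-P),$$

all our instances have $V^*\asymp x_0$. They also satisfy $\mathbb P(G_n\le x_0)\ge0.9$ under any policy.

*Regret and numbers of pulls.* Fix a reference arm $j$. Telescoping $\mathbb P(G_t\le x)P_j(x)^{n-t}$ over $t$, as in the performance difference lemma [13], gives

$$\mathbb P(G_n\le x)-P_j(x)^n=\sum_{t=1}^nP_j(x)^{n-t}\,\mathbb E\big[\mathbf 1\{G_{t-1}\le x\}\big(P_{I_t}(x)-P_j(x)\big)\big]. \tag{18}$$

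The integral of the left side over $x\ge0$ is $V_j-\mathbb E[G_n]$. In this section, let $N_k$ count the rounds with $I_t=k$ and $G_{t-1}\le x_0$.

Let $\nu_{j,\delta}$ have $P^\delta$ on arm $j$ and $P^\circ$ on the other arms. For this instance, all terms of (18) are nonnegative. On $[x_0,x_1]$ we have $P^\circ-P^\delta\ge\delta/(40n)$ and $(P^\delta)^n\ge0.9$. Therefore

$$r(\pi,\nu_{j,\delta})\gtrsim\frac\delta n\sum_{k\ne j}\mathbb E_{\nu_{j,\delta}}[N_k]. \tag{19}$$

We define

$$\varepsilon=\sup_{j\le K,\ 0<\delta\le1/2}r(\pi,\nu_{j,\delta}).$$

Some arm $j$ is pulled first with probability at most $1/2$. So (19) with $\delta=1/2$ shows that $1/n\lesssim\varepsilon\le1$.

*The alternative instance.* Fix an envelope $A$. Let $\psi$ be the infimum in (1), and put $g=\min(1,\psi)/2$, so that $\Phi_\varepsilon(A)\le\varepsilon+2g$. Each $\nu_{j,\delta}$ has exact Pareto arms, so $r(\pi,\mathcal F(A))\ge\varepsilon$. It remains to find an instance with relative regret $\gtrsim g$ when $g>M_0\varepsilon$, for a large constant $M_0$.

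For a small constant $\kappa$, chosen before $M_0$, set

$$p=\min\Big\{1,\frac{KL^2}{\varepsilon ng}\Big\},\qquad\delta=\kappa g,\qquad\theta=\frac{2\delta}{\log(np)}.$$

For either value of $p$, we have $np\ge K\ge2$ and $np\gtrsim1/\varepsilon$. Hence $\log(np)\gtrsim L$ and $\theta\lesssim\kappa g/L$. For small $\kappa$, we thus have $\delta,\theta\le1/2$ and

$$2\theta\le g/L,\qquad\gamma':=\frac\gamma{1-\theta}\le\gamma_+,\qquad e^{2\delta}40^\theta\le2 .$$

On $[x_0,x_1]$ this gives $e^{2\delta}w\le1-P'\le2w$. Beyond $x_0$ we have $w\le p$, so $1-P'$ is a power with decay exponent $1/\gamma'$.

As a function of $\log(1/u)$, the log-quantile of $P'$ has slope $\gamma'$ for $u<p$ and slope $\gamma$ for $u>p$. If $p=1$, then $P'$ is exact Pareto. If $p<1$, the definition of $\psi$ gives $LA(p)\ge\psi-g\ge g$, and so

$$\gamma'-\gamma\le2\theta\le A(p). \tag{20}$$

In both cases $P'$ is $(\gamma',A)$-regular.

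Let $\nu=\nu_{1,\delta}$. By (19), some arm $k\ne1$ has $\mathbb E_\nu[N_k]\lesssim\varepsilon n/(\delta K)$. Replacing its distribution by $P'$ gives an instance $\nu'\in\mathcal F(A)$.

*Change of measure.* Let $E=\{G_n\le x_0,\ N_k\le n/2\}$. Markov's inequality gives $\mathbb P_\nu(N_k>n/2)\lesssim1/(\kappa M_0)$. Hence $\mathbb P_\nu(E)\ge0.8$ for large $M_0$.

Under $P^\circ$, the variable $w(X)$ is uniform on $(0,1)$. Under $P'$, it has density $(1-\theta)(p/w)^\theta$ on $(0,p)$ and density one on $(p,1)$. Therefore

$$\mathrm{KL}(P^\circ,P')=p\big(-\log(1-\theta)-\theta\big)\le p\theta^2 .$$

Stop the history just after the first sample above $x_0$, or at time $n$. The stopped history determines $E$ and contains $N_k$ pulls of arm $k$. By the chain rule, the divergence between its laws under $\nu$ and $\nu'$ is

$$\mathbb E_\nu[N_k]\,\mathrm{KL}(P^\circ,P')\lesssim\frac{\varepsilon n}{\delta K}\cdot\frac{KL^2}{\varepsilon ng}\cdot\frac{\delta^2}{L^2}=\kappa .$$

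For small $\kappa$, Pinsker's inequality gives $\mathbb P_{\nu'}(E)\ge1/2$. Consequently $\sum_{i\ne k}\mathbb E_{\nu'}[N_i]\ge n/4$.

*Regret on the alternative.* Apply (18) to $\nu'$ with reference arm $k$. Define $x_c\le x_0$ by $w(x_c)=\sqrt{p/n}$, so that $(p/w(x_c))^\theta=e^\delta$.

- For $x\ge x_c$, arm $k$ has the largest survival function, so (18) is nonnegative.
- On $[x_0,x_1]$, its advantage is at least $(e^{2\delta}-e^\delta)w\ge\delta/(40n)$, so (18) is $\gtrsim\delta$.
- For $x<x_c$, the left side of (18) is at least $-P'(x_c)^n\ge-e^{-\sqrt{np}}$.

Integration gives $V^*-\mathbb E_{\nu'}[G_n]\ge x_0\big(c\delta-e^{-\sqrt{np}}\big)$. Now $e^{-\sqrt{np}}\le2/(np)\lesssim\varepsilon<g/M_0$. For large $M_0$ we conclude that $r(\pi,\nu')\gtrsim g$, which proves the first bound.

*Second order Pareto arms.* Take $A(u)=\min(1,\beta)u^\beta$. For every $u$, one of $Lu^\beta$ and $KL^2/(\varepsilon nu)$ is at least $L(KL/(\varepsilon n))^{\beta/(1+\beta)}$. Hence $\Phi_\varepsilon(A)\ge\min(1,\beta)\Psi_\varepsilon(\beta)$. It suffices to check that the instances above belong to $\mathcal H(\beta)$.

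A survival function $\min(1,Cx^{-\alpha})$ with $C\in[1/2,1]$ satisfies Definition 2 with $C'=1$. This covers $P^\circ$ and $P^\delta$, and also $P'$ when $p=1$.

For $p<1$, (20) gives $\theta\le\beta p^\beta$. Put $y=x^{-1/\gamma'}=(2w)^{1-\theta}$ and $C=p^\theta2^{\theta-1}$, so that $Cy=w(p/w)^\theta$. Since $\theta\log(1/p)\le1/e$, we have $C\in[1/4,1]$. The error $|1-P'(x)-Cy|$ vanishes for $w\le p$. For $p<w\le1$, it equals

$$w\big(1-(p/w)^\theta\big)\le w\,\beta p^\beta\log(w/p)\le w^{1+\beta}\le y^{1+\beta}.$$

For $w>1$ we have $y>1$, and the error is $|1-Cy|\le y^{1+\beta}$. So $P'$ is $(1/\gamma',\beta,C,1)$-second order Pareto. ∎

## F Proof of Theorem 4

If Algorithm 1 uses its default, Steps 1 and 4 show that $\Psi_\varepsilon(\beta)$ is bounded below by a constant, and (i) is trivial. Under the hypotheses of (ii), the default is not used for large $n$. We therefore exclude this case.

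Up to and including the round with parameter $t$, screening uses at most $4t\log n\le m$ pulls of each arm. In that round, apply Lemmas 1 and 2 with

$$p=t^{-1/3},\qquad u=4p,\qquad\delta=t^{-1/4},\qquad\tau=\infty,\qquad\eta=0.$$

Note that $t_n\le t\le n$. So there is $n_0$, depending only on $\beta,\Lambda,\gamma_+$ and $(t_n)$, beyond which the hypotheses of Lemma 2 hold. The error bound is $\lesssim_\beta(t^{-1/4}+t^{-\beta/3})\log n$, which is at most $\omega(t)$ after increasing $n_0$.

At most $n$ estimates are computed. The event $\xi'$ that all of them are accurate to within $\omega(t)$ thus satisfies

$$\mathbb P(\xi'^c)\le4n^{1-t_n^{1/6}/8},$$

which decays faster than every power of $n$. On $\xi'$, the best arm is never discarded. Any arm $k$ is discarded at the latest in the first round with $4\omega(t)<v_*-v_k$.

*Part (i).* Condition on the screening data. On $\xi'$, Remark 3 applies. Hence, for $n\ge n_0$,

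$$r(\pi'_\varepsilon,\nu)\lesssim_\beta\Psi_\varepsilon(\beta)+\mathbb P(\xi'^c).$$

Since $\Psi_\varepsilon(\beta)\ge1/n$, both the last term and the case $n<n_0$ are absorbed in the constant.

*Part (ii).* We use the following consequence of Theorem 1 of [1]. For a fixed $(\alpha,\beta,C,C')$-second order Pareto distribution with $\alpha>1$,

$$V(P)=(nC)^{1/\alpha}\,\Gamma(1-1/\alpha)\big(1+O(n^{-\min(1,\beta)})\big). \tag{21}$$

Among the arms with $\alpha_k=\alpha^*$, let $\mathcal O$ be the set of those with the largest $C_k$. By (21), the best arm lies in $\mathcal O$ for large $n$. On $\xi'$, the other arms are discarded as follows.

- If $\alpha_k>\alpha^*$, the gap $v_*-v_k$ has order $\log n$, while $\omega(t_n)=o(\log n)$. The arm is discarded in the first round.
- Otherwise the gap tends to a positive constant. The arm is discarded at the latest in the first round with $t\ge\exp(2(\log\log n)^2)$, where $\omega(t)\le(\log n)^{1-\sqrt2}\to0$.

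These rounds take place for large $n$, because $m\ge\sqrt n/K$. On $\xi'$, the number of pulls outside $\mathcal O$ is therefore at most a deterministic integer $b_n=n^{o(1)}$. If $\alpha^*$ is attained by a single arm, we can take $b_n=O(t_n\log n)$.

Let $P_{\mathcal O}=\max_{k\in\mathcal O}P_k$. This distribution is second order Pareto with the parameters shared by the arms of $\mathcal O$, and its quantile function lies below theirs. Generate the $i$-th pull within $\mathcal O$ by applying the chosen arm's quantile function to the $i$-th term of one i.i.d. uniform sequence. This coupling shows that

$$\mathbb P(G_n>x)\ge1-P_{\mathcal O}(x)^{n-b_n}-\mathbb P(\xi'^c)\ge\Big(1-\frac{b_n}n\Big)\big(1-P_{\mathcal O}(x)^n\big)-\mathbb P(\xi'^c).$$

Integrate over $[0,n^q]$ with $q=2/(\alpha^*-1)$. We have $\int_{n^q}^\infty(1-P_{\mathcal O}^n)=O(1/n)$ and $n^q\,\mathbb P(\xi'^c)=O(1/n)$. Hence

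$$\mathbb E[G_n]\ge(1-b_n/n)\,V(P_{\mathcal O})-O(1/n).$$

If $\mathcal O$ has one element, then $V(P_{\mathcal O})=V^*$. In all cases, (21) gives $V(P_{\mathcal O})\ge V^*\big(1-O(n^{-\min(1,\beta)})\big)$. Dividing by $V^*$ proves both bounds of (ii). ∎
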